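# A Short Proof of the Posterior Properties of Partitions Tree Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partitions tree distributions are laws for finite exchangeable sequences, assigned through nested finite partitions which generate the σ-field of the sample space. Bassetti and Bissiri (2007) proved that, under such a law, the posterior distribution of the frequencies of a partition depends on a sample only through the cells of that partition which contain the observations. They also proved that the posterior factorizes along the tree. This paper gives a short and self-contained proof of both results, under the same hypotheses. Refining the description of the sample by one level multiplies the likelihood by a constant, which cancels in Bayes' formula. The same computation shows that the whole family is conjugate whenever regular conditional distributions exist.

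**Keywords and phrases.** Conjugacy, finitary Bayesian inference, finite exchangeability, partitions tree distributions, Pólya tree distributions, tail-free processes, urn schemes.

## 1 Introduction

A statistician who samples from a population of $N$ units usually wants to learn about the frequencies in that population. These are observable, at least in principle, and exchangeability of the $N$ units is a natural assumption under which to predict them. A finite exchangeable sequence, however, need not be a mixture of independent and identically distributed sequences. Arguments which begin by conditioning on a directing random measure are therefore unavailable.

One classical argument of this kind concerns tail-free priors. Under these priors, the posterior law of the probabilities of the cells of a partition depends only on the sample counts of those cells, because the finer levels contribute a factor which cancels. See Freedman (1963), Fabius (1964), Ferguson (1974) and, for a textbook account, Ghosh and Ramamoorthi (2003).

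Bassetti and Bissiri (2007), cited below as BB, introduced partitions tree distributions and established the finitary counterpart of this property. Their main result is Proposition 7.1 of BB, together with the posterior factorization in their Proposition 7.3. The proof goes through five auxiliary statements on conditional independence (their Proposition A.1 and Lemmas A.1–A.4), including an induction which carries a factorization across an arbitrary number of levels. We know of no shorter proof. The family is also studied in the thesis of Bissiri (2007), whose text we have not compared, and finitary posteriors are related to the usual ones in Bassetti (2008).

Our purposes are (a) to obtain these results from a single identity between two consecutive levels, and (b) to read off from it the conjugacy of the family. The identity keeps all $N$ units at the coarser level, but only the $n$ sampled units at the finer one. With this choice, the classical cancellation works without a directing measure.

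Several ingredients come from earlier work. Trees of urns were used by Mauldin et al. (1992) in the Pólya case. The exchangeable sequence attached to each cell appears in equation (4.3) of BB, and our formula (2.3) is a form of their Lemma A.1 combined with that equation. The final passage from partitions to the full σ-field is standard, and occurs in BB too. The simplification consists in summing (2.3) over the unsampled units at once, which makes the other auxiliary statements unnecessary. Nothing from these papers is assumed, and the proofs are collected in the Appendix.

## 2 Partitions Tree Distributions and Their Urns

Let $\pi_0=\{\mathbb X\},\pi_1,\pi_2,\dots$ be finite partitions of a set $\mathbb X$, each refining the previous one, and endow $\mathbb X$ with the σ-field they generate. Their elements are called *cells*, and cells of different levels are regarded as distinct. Write $B\prec C$, and call $B$ a *descendant* of $C$, if $C\in\pi_m$, $B\in\pi_{m+1}$ and $B\subset C$.

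Let $(\xi_1,\dots,\xi_N)$ be an exchangeable $\mathbb X$-valued sequence on a probability space $(\Omega,\mathcal F,P)$. Set
$$
\xi(n)=(\xi_1,\dots,\xi_n),\qquad \tilde N(C)=|\{i\le N:\xi_i\in C\}|,\qquad \tilde N_m=(\tilde N(C))_{C\in\pi_m}.
$$
Let $M_C^*$ be the largest value that $\tilde N(C)$ takes with positive probability. If $P(\tilde N(C)=M)>0$, let $\psi_C(M;\cdot)$ be the probability mass function of $(\tilde N(B))_{B\prec C}$ given $\tilde N(C)=M$.

For vectors $r,s$ of nonnegative integers, $|r|$ is the sum of the entries of $r$ and $\binom{|r|}{r}$ is the multinomial coefficient. Moreover,
$$
\mathcal H_s(r)=\prod_j\binom{s_j}{r_j}\Big/\binom{|s|}{|r|}
$$
is the probability that $|r|$ draws without replacement from an urn of composition $s$ have composition $r$. For $\nu=(\nu_B)_{B\in\pi_{m+1}}$ and $C\in\pi_m$, put $\nu^C=(\nu_B)_{B\prec C}$.

**Condition 2.1.** For every $m\ge0$, the following hold.

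2.1.1. If $P(\tilde N_m=\mu)>0$, then, for every $\nu$,
$$
P(\tilde N_{m+1}=\nu\mid\tilde N_m=\mu)=\prod_{C\in\pi_m}\psi_C(\mu_C;\nu^C).\tag{2.1}
$$

2.1.2. If $C\in\pi_m$, $P(\tilde N(C)=M)>0$ and $|r|=M$, then
$$
\psi_C(M;r)=\sum_{|s|=M_C^*}\mathcal H_s(r)\,\psi_C(M_C^*;s).\tag{2.2}
$$

An exchangeable law satisfying Condition 2.1 is a *partitions tree distribution*. This is Condition 4.1 of BB: equation (2.1) restates their 4.1.1–4.1.2, and (2.2) is their 4.1.3.

It is convenient to work with ordered lists of cells. Let $W_m(n)\in\pi_m^n$ be the list of the cells of level $m$ containing $\xi_1,\dots,\xi_n$, and put $W_m=W_m(N)$. For a list $a$ of cells of level $m+1$, we use the following notation.

- $\bar a$ is the list obtained by replacing each entry with the cell of level $m$ which contains it.
- $a_C$, for $C\in\pi_m$, is the sublist formed by the descendants of $C$, in their original order.

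The *composition* of a list is the vector counting the occurrences of each cell, and juxtaposition of lists denotes concatenation.

An *urn system* assigns to each cell $C$ an exchangeable sequence of descendants of $C$, of finite or infinite length $L_C\ge M_C^*$. Let $q_C(w)$ be the probability that this sequence begins with the list $w$. It equals one if $w$ is empty, and zero if $w$ is longer than $L_C$. Let $\varphi_C(M;r)$ be the probability that the first $M$ terms have composition $r$. We say that the system *generates* the law of $(\xi_1,\dots,\xi_N)$ if
$$
P(W_{m+1}=c)=P(W_m=\bar c)\prod_{C\in\pi_m}q_C(c_C)\qquad(m\ge0,\ c\in\pi_{m+1}^N).\tag{2.3}
$$
In words, the units which reach $C$ are sent to its descendants by successive draws from the urn at $C$.

**Proposition 2.1.** *Let $(\xi_1,\dots,\xi_N)$ be exchangeable.*

(i) *An urn system generates its law if and only if, whenever $P(\tilde N_m=\mu)>0$,*
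$$
P(\tilde N_{m+1}=\nu\mid\tilde N_m=\mu)=\prod_{C\in\pi_m}\varphi_C(\mu_C;\nu^C)\quad\text{for every }\nu.\tag{2.4}
$$

(ii) *Condition 2.1 holds if and only if some urn system generates the law. In that case $\psi_C(M;\cdot)=\varphi_C(M;\cdot)$ whenever $P(\tilde N(C)=M)>0$.*

## 3 Pólya-tree and Hypergeometric Urn Systems

The two examples of BB correspond to the two most familiar urn schemes.

A Pólya-tree process is a random probability $\tilde p$ such that $\tilde p(B)=\tilde p(C)\theta_B$ for $B\prec C$, where the vectors $(\theta_B)_{B\prec C}$ are independent as $C$ varies and have Dirichlet laws with parameters $(\alpha_B)_{B\prec C}$. Write $t^{[k]}=t(t+1)\cdots(t+k-1)$. The next statement is Proposition 6.1 of BB.

**Proposition 3.1.** *If $\xi_1,\dots,\xi_N$ are conditionally independent with common law $\tilde p$, given a Pólya-tree process $\tilde p$, then Condition 2.1 holds with*
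$$
\psi_C(M;r)=\binom Mr\frac{\prod_{B\prec C}\alpha_B^{[r_B]}}{\big(\sum_{B\prec C}\alpha_B\big)^{[M]}}\qquad(|r|=M).
$$

For the second example, let $\mathbb X=(0,1]$, and let the cells be the dyadic intervals $I_\varepsilon$, indexed by finite binary strings. Let $\alpha=(\alpha_\varepsilon)$ be nonnegative integers with $\alpha_\emptyset=N$ and $\alpha_{\varepsilon0}+\alpha_{\varepsilon1}\ge\alpha_\varepsilon$. At $I_\varepsilon$, draw without replacement from an urn holding $\alpha_{\varepsilon0}$ balls marked $I_{\varepsilon0}$ and $\alpha_{\varepsilon1}$ balls marked $I_{\varepsilon1}$. The exchangeable law satisfying (2.4) for these urns, when it exists, is the *hypergeometric partitions tree distribution*, denoted here by $\mathrm{HT}(\alpha)$. Under this law $\tilde N(I_\varepsilon)\le\alpha_\varepsilon\le\alpha_{\varepsilon0}+\alpha_{\varepsilon1}$, so the urns form an urn system, and Condition 2.1 holds by Proposition 2.1.

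## 4 Posterior and Predictive Distributions

*4.1. General case.* The main result is the following.

**Proposition 4.1.** *Let Condition 2.1 hold, and let $m\ge0$ and $1\le n\le N$. For every event $A$ in $\sigma(W_m)$,*
$$
P(A\mid\xi(n))=P(A\mid W_m(n))\quad\text{a.s.}\tag{4.1}
$$
*Moreover, if $U$ is any function of $W_m$,*
$$
P(A\mid U,\xi(n))=P(A\mid U,W_m(n))\quad\text{a.s.}\tag{4.2}
$$

This contains both assertions of Proposition 7.1 of BB. Their (7.1) is (4.1) with $A=\{\tilde N_m=\mu\}$. Their (7.2) is (4.2) with $U=\tilde N(C)$, for $C\in\pi_{m-1}$, and with $A$ prescribing the frequencies of the descendants of $C$.

For an observed sample $x=(x_1,\dots,x_n)$, put $n_B=|\{i\le n:x_i\in B\}|$, $\mathbf n_m=(n_C)_{C\in\pi_m}$ and $\mathbf n^C=(n_B)_{B\prec C}$. The next statement comprises Propositions 7.2 and 7.3 and formula (7.4) of BB.

**Proposition 4.2.** *Let Condition 2.1 hold, and let $m\ge0$ and $1\le n\le N$. For almost every $x$, as a function of $\mu$,*
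$$
P(\tilde N_m=\mu\mid\xi(n)=x)\propto\mathcal H_\mu(\mathbf n_m)\,P(\tilde N_m=\mu).\tag{4.3}
$$
*For every $\mu$ of positive posterior probability,*
$$
P(\tilde N_{m+1}=\nu\mid\tilde N_m=\mu,\ \xi(n)=x)=\prod_{C\in\pi_m}\psi_C^x(\mu_C;\nu^C),\tag{4.4}
$$
*where $\psi_C^x(M;\cdot)$ is the probability mass function on $\{r:|r|=M\}$ proportional to $\mathcal H_r(\mathbf n^C)\psi_C(M;r)$. The factor indexed by $C$ is the conditional law of $(\tilde N(B))_{B\prec C}$ given $\tilde N(C)$ and $\xi(n)$. It is also the conditional law given $\tilde N(C)$ and only those sampled observations which fall in $C$.*

The law of the unsampled units is described by updating the urns.

**Proposition 4.3.** *Let the exchangeable law of $(\xi_1,\dots,\xi_N)$ be generated by an urn system $(q_C)$, and let $1\le n<N$. Suppose that $(\xi_{n+1},\dots,\xi_N)$ has a regular conditional distribution $P^x$ given $\xi(n)=x$, as happens when $\mathbb X$ is a standard Borel space. Then, for almost every $x$, $P^x$ is a partitions tree distribution, generated by*
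$$
q_C^x(w)=\frac{q_C(a_Cw)}{q_C(a_C)}\qquad(C\in\pi_m,\ m\ge0),\tag{4.5}
$$
*where $a$ is the list of the cells of level $m+1$ containing $x_1,\dots,x_n$.*

*4.2. Hypergeometric case.* For draws without replacement, (4.5) just removes from each urn the balls already drawn. Hence, if the sequence has law $\mathrm{HT}(\alpha)$, the conditional law of its last $N-n$ terms is almost surely $\mathrm{HT}(\alpha^*)$, where $\alpha^*_\varepsilon=\alpha_\varepsilon-n_{I_\varepsilon}$. This is Proposition 7.4 of BB.

## 5 Concluding Remarks and Future Work

The proof of Proposition 4.1 uses only the fact that the factor $Q(a)$ in Lemma A.1 below does not depend on the event $A$. Its product form is not needed at that step. Thus (4.1) holds for every law satisfying (A.2) with some function $Q$, whether or not distinct cells of one level split independently. It would be useful to find tractable non-extendible laws of this more general kind.

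## Appendix

**Proof of Proposition 2.1.** (i) Let $c\in\pi_{m+1}^N$ have composition $\nu$, and let $\bar c$ have composition $\mu$. If $P(\tilde N_m=\mu)=0$, both sides of (2.3) vanish. Otherwise, since lists with the same composition are equally likely,
$$
\frac{P(W_{m+1}=c)}{P(W_m=\bar c)}
=\frac{P(\tilde N_{m+1}=\nu)\big/\binom N\nu}{P(\tilde N_m=\mu)\big/\binom N\mu}
=\frac{P(\tilde N_{m+1}=\nu\mid\tilde N_m=\mu)}{\prod_{C\in\pi_m}\binom{\mu_C}{\nu^C}}.\tag{A.1}
$$
For the same reason, $q_C(c_C)=\varphi_C(\mu_C;\nu^C)\big/\binom{\mu_C}{\nu^C}$. So (2.3) and (2.4) are the same equation. For the remaining $\nu$, which have $|\nu^C|\ne\mu_C$ for some $C$, both sides of (2.4) vanish.

(ii) Assume Condition 2.1. At each cell $C$, fill an urn with $M_C^*$ balls whose composition has law $\psi_C(M_C^*;\cdot)$, and draw them without replacement. For this urn system, the right-hand side of (2.2) is $\varphi_C(M;r)$. Hence (2.1) is (2.4).

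Conversely, assume (2.4). Taking the marginal at $C$ gives $\psi_C(M;\cdot)=\varphi_C(M;\cdot)$ whenever $P(\tilde N(C)=M)>0$, and so (2.1) holds. Given their composition, the first $M_C^*$ terms of an exchangeable sequence are in uniformly random order. The first $M$ of them are therefore a sample without replacement, which is (2.2). ∎

**Lemma A.1.** *Suppose that an urn system generates the law. Let $k\ge0$, $1\le n\le N$ and $a\in\pi_{k+1}^n$, and put $Q(a)=\prod_{C\in\pi_k}q_C(a_C)$. Then, for every $A$ in $\sigma(W_k)$,*
$$
P\big(A\cap\{W_{k+1}(n)=a\}\big)=Q(a)\,P\big(A\cap\{W_k(n)=\bar a\}\big).\tag{A.2}
$$

**Proof.** By additivity, it suffices to take $A=\{W_k=b\}$. We may suppose that $P(A)>0$ and that $b$ begins with $\bar a$, since otherwise both sides vanish. Let $\mu$ be the composition of $b$, so that $\mu_C\le M_C^*\le L_C$. By (2.3), the left-hand side of (A.2) equals
$$
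P(W_k=b)\sum_c\ \prod_{C\in\pi_k}q_C(c_C),
$$
where $c$ runs over the lists which begin with $a$ and satisfy $\bar c=b$. Choosing such a $c$ amounts to choosing, separately for each $C$, a continuation $c_C$ of $a_C$ to length $\mu_C$. The sum therefore factorizes over $C$. The probabilities $q_C(c_C)$ of all these continuations add up to $q_C(a_C)$, so the sum is $Q(a)$. ∎

**Proof of Proposition 4.1.** By Proposition 2.1, Lemma A.1 applies. Fix $A\in\sigma(W_m)$ and $k\ge m$. Since $W_m$ is a function of $W_k$, we have $A\in\sigma(W_k)$. Divide (A.2) by the same identity written for $\Omega$ in place of $A$. The factor $Q(a)$ cancels, and
$$
P(A\mid W_{k+1}(n)=a)=P(A\mid W_k(n)=\bar a)
$$
whenever $P(W_{k+1}(n)=a)>0$. Thus $Z=P(A\mid W_m(n))$ is a version of $P(A\mid W_k(n))$ for every $k\ge m$. In other words, the finite measures $D\mapsto P(A\cap D)$ and $D\mapsto E(Z\mathbb I_D)$ agree on the algebra $\bigcup_{k\ge m}\sigma(W_k(n))$. This algebra generates $\sigma(\xi(n))$, so they agree on $\sigma(\xi(n))$, which proves (4.1).

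On $\{U=u\}$, each side of (4.2) is almost surely the corresponding ratio $P(A\cap\{U=u\}\mid\cdot)/P(U=u\mid\cdot)$. Apply (4.1) to the numerator and to the denominator. ∎

**Proof of Proposition 4.2.** Given $\tilde N_m=\mu$, the list $W_m$ is uniform among those of composition $\mu$. Hence it begins with a prescribed list of composition $\mathbf n_m$ with probability $\mathcal H_\mu(\mathbf n_m)\big/\binom n{\mathbf n_m}$. Bayes' formula and (4.1) give (4.3).

Now apply (4.3) at level $m+1$, and use (2.1). For fixed $\mu$, the left-hand side of (4.4) is proportional, as a function of $\nu$, to
$$
\prod_{C\in\pi_m}\Big[\psi_C(\mu_C;\nu^C)\prod_{B\prec C}\binom{\nu_B}{n_B}\Big].
$$
The bracket indexed by $C$ depends on $\nu$ only through $\nu^C$, and it is proportional to $\mathcal H_{\nu^C}(\mathbf n^C)\psi_C(\mu_C;\nu^C)$. Normalizing each bracket gives (4.4). The resulting factor depends on $(\mu,x)$ only through $\mu_C$ and $\mathbf n^C$, so the last two assertions follow from the tower property. ∎

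**Proof of Proposition 4.3.** Let $V_m$ list the cells of level $m$ containing $\xi_{n+1},\dots,\xi_N$. Discard a null set of samples $x$, so that for every $m$ the list of the cells containing $x_1,\dots,x_n$ has positive probability, and the law of $V_m$ under $P^x$ is given by (4.1). These laws are exchangeable, and hence so is $P^x$.

Let $a$ be as in the statement and $c\in\pi_{m+1}^{N-n}$. Use (2.3) in the numerator, and (A.2) with $A=\Omega$ in the denominator, to obtain
$$
\begin{aligned}
P^x(V_{m+1}=c)&=\frac{P(W_{m+1}=ac)}{P(W_{m+1}(n)=a)}
=\frac{P(W_m=\bar a\bar c)}{P(W_m(n)=\bar a)}\prod_{C\in\pi_m}\frac{q_C(a_Cc_C)}{q_C(a_C)}\\
&=P^x(V_m=\bar c)\prod_{C\in\pi_m}q^x_C(c_C).
\end{aligned}
$$
Here $q_C(a_C)>0$ because the denominator is positive. Each $q_C^x$ describes an exchangeable sequence of length $L_C-n_C$, namely the remainder of the sequence at $C$ given that it begins with $a_C$. Under $P^x$, at most $M_C^*-n_C\le L_C-n_C$ units fall in $C$. So $(q_C^x)$ is an urn system generating $P^x$, and Proposition 2.1 concludes the proof. ∎

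**Proof of Proposition 3.1.** For $c\in\pi_{m+1}^N$, independence of the Dirichlet vectors gives
$$
P(W_{m+1}=c)=E\prod_{i=1}^N\tilde p(\bar c_i)\,\theta_{c_i}
=P(W_m=\bar c)\prod_{C\in\pi_m}E\prod_{i:\,c_i\prec C}\theta_{c_i}.
$$
This is (2.3) for the infinite exchangeable sequences with $q_C(w)=E\prod_j\theta_{w_j}$. If $w$ has length $M$ and composition $r$, this Dirichlet moment equals $\prod_{B\prec C}\alpha_B^{[r_B]}\big/\big(\sum_{B\prec C}\alpha_B\big)^{[M]}$. Proposition 2.1 gives the claim. ∎
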